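# Two Visits Identify Disease Progression Models with Group-Specific Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent progression models can measure health disparities only if they are identifiable. Chiang et al. (2025) proved identifiability for a Gaussian model with linear trajectories, linear features, a log-linear visit rate, and a measurement process shared by all patient groups. We prove a nonparametric theorem that needs only the baseline visit and the first follow-up. Under smoothness, completeness and observability conditions, these two visits determine the measurement kernel, the visit rate, the hazard of unrecorded dropout, and the joint law of initial severity and progression rate, up to a change of severity scale. Severity may be multidimensional. For scalar severity, we also identify nonlinear trajectories that do not cross. With linear trajectories and a nonconstant visit rate, we then let every group have its own measurement kernel and find the exact identified set. Disparities in progression rate are always identified, and all disparities are identified unless the log visit rate is a linear function plus a periodic one. Neither the second measurement nor the observability condition can be dropped.

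**Data and Code Availability.** This paper is theoretical and uses no data or code.

## 1. Introduction

Health records reflect both how sick patients are and how they reach care. A group with worse recorded values may have entered care later, progressed faster, or been seen only when very ill. Chiang et al. (2025) built a progression model that separates these three disparities, and their main theorem says that its parameters are identifiable. That theorem rests on three restrictions:

1. **Parametric form.** Initial severity and progression rate are independent Gaussians, trajectories and features are linear, noise is Gaussian, and the visit rate is log-linear. The proof uses three features with nonzero loadings.
2. **Shared measurement.** Features depend on severity in the same way in every group. The authors note that identifiability is lost without this.
3. **No selection in the features.** The proof uses the distribution of features at time $t$ in a whole group. Records contain features only for patients who visit at time $t$, and those patients are selected on severity.

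The authors also ask whether identifiability can be retained with richer data types and nonlinear trajectories.

We address all three restrictions and this question. Our contributions are: (1) we identify a nonparametric progression model, with informative visits and informative unrecorded dropout, from two visits per patient; (2) we determine exactly which disparities are identified when measurement depends on the group; and (3) we show that the number of visits is optimal. The original theorem follows as a special case, with one feature in place of three.

The main difficulty is that two measurements of a latent variable usually do not determine an unknown measurement kernel. We use the time between the visits to supply the missing information.

## 2. Related Work

**Identifiable progression models.** Chen et al. (2022) identify delayed entry in a noiseless polynomial model, and Ding et al. (2026) study identifiability of a progression model built on a basis expansion. Lange et al. (2015) model disease-driven visits with a finite latent state space. Yang et al. (2026) link visits and biomarkers through a Gaussian latent variable and assume noninformative censoring. The closest work on progression is Chiang et al. (2025), and we know of no later strengthening of their theorem.

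**Group differences in measurement.** Psychometric models usually separate differences in a trait from differences in its measurement by using invariant anchor items (Wallin and Huang, 2026). Benitez-Aurioles et al. (2026) model unequal testing with a three-stage hidden Markov model and examine identifiability by simulation. Shahin et al. (2026) show that comparisons across sites cannot by themselves separate physiology from care. In our setting, the shape of the visit rate can replace an anchor.

**Identification from few measurements.** Work on unrestricted kernels typically uses three conditionally independent measurements (Hu and Schennach, 2008; Allman et al., 2009). Two measurements suffice for additive noise under suitable conditions (Kotlarski, 1967; Gassiat and Rousseau, 2016; Gassiat et al., 2020), and for finite mixtures with jointly irreducible components (Vandermeulen and Scott, 2019). These are the closest results in terms of data. We allow a continuous latent state and a non-additive kernel, and we use a random time gap that these results do not have.

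**Ideas we build on.** Closely spaced observations are a standard way to separate signal from noise in longitudinal data (Yao et al., 2005). Hansen and Scheinkman (1995) use a generator together with its adjoint for identification. That a multiplicative unitary operator comes from a change of variables is classical (Halmos and von Neumann, 1942). Assumption 3 below is observability in the sense of control theory (Hermann and Krener, 1977).

## 3. Model

We first describe a single group. Severity is a random $C^1$ path $(Z_t)_{0\le t\le\tau}$ in $\mathbb R^k$, where the horizon $\tau>0$ can be arbitrarily short. The *initial severity* is $Z_0$ and the *progression rate* is $R=\dot Z_0$. A visit at severity $z$ produces features in $\mathbb R^d$ with distribution $K(z,\cdot)$.

Given the path, the following are independent:

- the baseline features $X_0\sim K(Z_0,\cdot)$;
- the time $T$ of the first follow-up, which has hazard $\lambda(Z_t)$;
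- a dropout time $T^\dagger$, which has hazard $\eta(Z_t)$.

If $T<\min(T^\dagger,\tau)$, the follow-up takes place and yields a fresh draw $X_T\sim K(Z_T,\cdot)$. The *record* consists of $X_0$, together with $(T,X_T)$ if the follow-up takes place. Dropout is never recorded. The law of the path, $K$, $\lambda$ and $\eta$ are all unknown.

For $k=1$ we single out two classes of trajectories.

- A model is *ordered* if $Z_t=\gamma_t(Z_0,W)$ for a measurable $\gamma$, where $W$ is uniform on $(0,1)$ and independent of $Z_0$, $\gamma_t(z,u)$ is continuous in $t$ and nondecreasing in $u$, and $\gamma_0(z,u)=z$. Trajectories from the same starting point then do not cross, but their shape is unknown.
- A model is *linear* if $Z_t=Z_0+Rt$ and, for every $z$, the support of $(Z_0,R)$ contains some $(z,r)$ with $r\ne0$. Linear models are ordered.

**Assumptions.** Let $\mathcal H$ be the space of bounded $C^1$ functions on $\mathbb R^d$ with bounded gradient, and write $Kh(z)=\int h(x)K(z,dx)$. For each model, fix either $\omega(z)=1+|z|$ or $\omega(z)=e^{|z|}$. Call a function *moderate* if its norm is at most $C\omega^c$ for some constants $C,c$.

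**Assumption 1 (regularity).**

- The variables $\omega(Z_0)$ and $\omega(\sup_t|\dot Z_t|)$ have finite moments of all orders.
- $Z_0$ has a positive $C^1$ density $p$. The function $\lambda$ is positive and $C^1$, and $\eta\geq0$ is continuous.
- The mean rate $m(z)=\mathbb E[R\mid Z_0=z]$ is $C^2$ and grows at most linearly. Each $Kh$, $h\in\mathcal H$, is $C^1$.
- The functions $\lambda$, $\eta$, $\nabla\log\lambda$, $\nabla\log p$, $\operatorname{div}m$ and each $\nabla Kh$ are moderate.

**Assumption 2 (informative features).**

(a) For a known $h_*\in\mathcal H^k$, the map $Kh_*$ is a $C^1$ diffeomorphism from $\mathbb R^k$ onto a convex open set. It is increasing if $k=1$.

(b) Let $\ell(\varphi)=\int\varphi\,d\sigma_0+\int\nabla\varphi\cdot d\sigma_1$, where $\sigma_0$ is a finite signed measure and $\sigma_1$ is a vector of signed measures that integrate all moderate measurable functions. If $\ell(Kh)=0$ for all $h\in\mathcal H$, then $\ell(\varphi)=0$ for all $\varphi\in C_c^1(\mathbb R^k)$.

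Part (a) plays the role of the sign constraint on the first loading in Chiang et al. (2025). Part (b) is a completeness condition. Its case $\sigma_1=0$ says that mixtures of $K$ are identifiable, and we require this for first derivatives too.

Let $(\Phi_s)_{s\in\mathbb R}$ be the flow of $\dot z=m(z)$, and define

$$V=\tfrac12\,m\cdot\nabla\log(\lambda/p)-\tfrac12\operatorname{div}m-\lambda-\eta .$$

**Assumption 3 (observability).** For all $z\ne z'$ there is an $s$ with $V(\Phi_sz)\ne V(\Phi_sz')$.

If $k=1$ and $m$ has no zeros, the flow has a single orbit. Assumption 3 then fails only when $s\mapsto V(\Phi_s0)$ is periodic or constant. In particular, it holds whenever $V$ is unbounded.

**Capturing disparities.** To compare groups, we take $k=1$ and give each group $a$ its own linear model.

1. **Initial severity and progression rate.** The joint law of $(Z_0,R)$ depends on $a$. In a reference group $a_0$, $Z_0$ has mean $0$ and variance $1$.
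2. **Visit frequency.** The visit rate is $e^{\beta_a}\lambda(z)$, where $\lambda$ is a shared unknown curve and $\beta_{a_0}=0$.
3. **Measurement and dropout.** The kernel $K_a$ and the hazard $\eta_a$ may depend on $a$.

**Model discussion.** We assume nothing about what happens after the first follow-up, so treatment and scheduling may respond to it freely. We do assume that both visits use the same kernel and have conditionally independent measurement errors.

## 4. Theoretical analysis

This section states the results and explains the arguments. Full proofs are in Appendices A–C.

### 4.1 Identifiability

**Theorem 1.** *Let two models, the second marked by tildes, satisfy Assumptions 1 and 2 with the same $h_*$. Suppose that the first satisfies Assumption 3 and that their records have the same distribution. Then $\theta=(Kh_*)^{-1}\circ\tilde Kh_*$ is a well-defined $C^1$ diffeomorphism of $\mathbb R^k$, and the following hold.*

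*(a) We have $\tilde K(y,\cdot)=K(\theta(y),\cdot)$, $\tilde\lambda=\lambda\circ\theta$ and $\tilde\eta=\eta\circ\theta$. Moreover, $\big(\theta(\tilde Z_0),\nabla\theta(\tilde Z_0)\tilde R\big)$ has the law of $(Z_0,R)$.*

*(b) If $k=1$ and both models are ordered, then $(\theta(\tilde Z_t))_{t\le\tau}$ has the law of $(Z_t)_{t\le\tau}$.*

*(c) If $k=1$ and both models are linear, then $\theta$ is affine.*

Relabeling severity does not change the record, so some such $\theta$ is unavoidable.

The proof starts from pairs of measurements with a vanishing gap. These determine the inner products of the functions $Kh$ in $L^2(\lambda p\,dz)$, so the two models are related by a unitary operator. The first derivative in the gap determines a differential operator. Its symmetric part is multiplication by $V$, and its antisymmetric part generates transport along $\Phi_s$. The unitary operator respects both parts, so it respects multiplication by every $V\circ\Phi_s$. These functions separate points, which forces the operator to be a change of variables.

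### 4.2 Disparities under group-specific measurement

Define

$$\mathcal P(\lambda)=\{c\in\mathbb R:\ \log\lambda(z+c)-\log\lambda(z)\text{ does not depend on }z\},$$

and write $\Delta(c)$ for the constant difference. To *shift group $a$ by* $c\in\mathcal P(\lambda)$ is to replace

$$Z_t,\quad K_a(z,\cdot),\quad \eta_a(z),\quad \beta_a\qquad\text{by}\qquad Z_t+c,\quad K_a(z-c,\cdot),\quad \eta_a(z-c),\quad \beta_a-\Delta(c).$$

**Theorem 2.** *Consider the multi-group models of §3, with Assumptions 1–3 holding in each group.*

*(a) Among models in which $K_ah_*$ is the same for all groups, the records identify $\lambda$ and every group's $\beta_a$, $K_a$, $\eta_a$ and law of $(Z_0,R)$.*

*(b) Among models with unrestricted kernels $K_a$ and nonconstant $\lambda$, two models have the same record distributions if and only if they differ by a shift $c_a\in\mathcal P(\lambda)$ of each group $a\ne a_0$.*

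*In case (b), each group's law of $R$ is therefore identified. The whole model is identified if and only if $\log\lambda$ is not the sum of a linear function and a periodic or constant function.*

Theorem 1 leaves one affine map free in each group. The proof shows that a shared visit curve rules out every rescaling, and every shift outside $\mathcal P(\lambda)$.

The model of Chiang et al. (2025) has independent $Z_0\sim\mathcal N(\mu_{Z_0}^{(a)},\sigma_{Z_0}^{(a)2})$ and $R\sim\mathcal N(\mu_R^{(a)},\sigma_R^{(a)2})$, with positive variances. It has features $FZ_t+b+\mathcal N(0,\Psi)$ with positive first loading, $\lambda(z)=e^{\beta_0+\beta_Zz}$, and no dropout.

**Corollary 3.** *In that model, suppose $(\mu_R^{(a)},\beta_Z)\ne(0,0)$ for each $a$. Then two visits identify all parameters, for every $d\ge1$.*

*If $F,b,\Psi$ may depend on the group and $\beta_Z\ne0$, exactly one real parameter per non-reference group is undetermined. The quantities $\mu_R^{(a)}$, $\sigma_R^{(a)}$, $\sigma_{Z_0}^{(a)}$ and $\beta_a+\beta_Z\mu_{Z_0}^{(a)}$ remain identified.*

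The original proof assumes $\mu_R^{(a)}\ne0$, so the corollary covers every case treated there. It also confirms the authors' warning about group-specific measurement and shows that the cause is the log-linear visit rate. Any strictly convex or strictly concave $\log\lambda$ has $\mathcal P(\lambda)=\{0\}$. One example is $\lambda(z)=\lambda_0+e^{\beta_Zz}$ with $\lambda_0>0$ and $\beta_Z\neq0$, which adds routine visits to symptom-driven ones.

### 4.3 How much of the record is needed

**Theorem 4.**

*(a) Theorem 1(a) is false if $X_T$ is removed from the record.*

*(b) Theorem 1(a) is false without Assumption 3, even for scalar linear models.*

*(c) Suppose that the same path, hazards and kernel govern a second follow-up, which is also recorded. Then Theorem 1 holds without Assumption 3.*

The number of measurements needed is thus exactly two under Assumption 3, and exactly three in the worst case without it.

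The proof of Theorem 1 uses short gaps. These can be discarded when progression rates are Gaussian.

**Proposition 5.** *Consider linear models satisfying Assumption 1 in which $R$ is a nondegenerate Gaussian independent of $Z_0$. Fix a nonempty open interval $I\subset(0,\tau)$, and delete all follow-ups with $T\notin I$. The law of what remains determines the law of the record.*

## 5. Examples

**Measurement.** The next result needs only $k$ of the features to have a particular form. The others, such as images, are restricted only by Assumption 1.

**Proposition 6.** *Assumption 2 holds with $h_*(x)=(\arctan x_i)_{i\le k}$ in each of the following cases.*

*(a) The first $k$ features are $f(Z)+\epsilon$. Here $f$ is a $C^1$ diffeomorphism onto a product of open intervals, has moderate derivative, and is increasing if $k=1$. The noise $\epsilon$ is independent of $Z$, and its characteristic function is nonzero on a dense set.*

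*(b) We have $k=1$, and the first feature is Poisson with mean $f(Z)>0$, where $f$ is $C^1$ and $f'$ is positive and moderate.*

**Observability.** Assumption 3 holds in each of these cases, with Gaussian $Z_0$.

1. **Constant mean rate.** Let $k=1$, let $m$ be a nonzero constant, and let $(\log\lambda)'$ be bounded. For any $\eta\geq0$, we have $V(z)\to-\infty$ as $mz\to-\infty$, so $V$ is unbounded.
2. **Correlated severity and rate.** Let $k=1$, $m(z)=c(z-z_*)$ with $c\ne0$, $\lambda(z)=e^{\beta_0+\beta_Zz}$ with $\beta_Z\ne0$, and $\eta=0$. The flow dilates about $z_*$, and $V$ is a quadratic minus $\lambda$. If $V(z_*+xu)=V(z_*+xu')$ for all $x>0$, three derivatives at $x=0$ give $u^3=u'^3$.
3. **Any dimension.** Let $m$ be constant with distinct nonzero coordinates, let $\lambda$ be constant, and let $\eta(z)=\sum_ie^{z_i}$. Then $V(z+sm)$ is an affine function of $s$ minus $\sum_ie^{z_i}e^{m_is}$, which determines $z$.

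**Heart failure.** Chiang et al. (2025) estimate that Black patients differ from White patients by $0.22$ in mean initial severity and by $-0.11$ in log visit rate. If measurement may differ by group, every pair $(0.22+c,\,-0.11-\beta_Zc)$ fits equally well. One invariant feature fixes $c$, by Theorem 2(a). Identification of the progression rates needs no such feature.

## 6. Discussion

Two irregularly timed visits identify a progression model without parametric assumptions. With linear trajectories, they also identify disparities between groups that have no measurement in common, provided that the shared visit curve has enough shape.

These results concern population distributions and exact visit times. We give no estimation rates and do not treat times rounded to a grid. Visit curves close to log-linear will presumably give weak identification in practice. Assumption 3 cannot be omitted, but we do not claim that every model violating it is unidentifiable. For multidimensional severity, we identify the initial rate of progression and leave the law of the whole path open.

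## Appendix A. Proof of Identifiability

We prove Theorem 1 through six lemmas. Put

$$\kappa=\lambda+\eta,\qquad \rho=\lambda p,\qquad \nu(dz)=\rho(z)\,dz,\qquad q=\frac{\operatorname{div}(\rho m)}{2\rho},\qquad D\varphi=m\cdot\nabla\varphi+q\varphi .$$

Expanding $q$ gives

$$V=m\cdot\nabla\log\lambda-\kappa-q. \tag{1}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$, let $M_v$ denote multiplication by $v$, and let $\mathcal K=\{Kh:h\in\mathcal H\}$. Every moderate measurable function lies in $L^2(\nu)$. This includes $V\varphi$ and $D\varphi$ for $\varphi\in\mathcal K$.

For $g,h\in\mathcal H$, define

$$S_t=\exp\Big(-\int_0^t\kappa(Z_s)\,ds\Big),\qquad B_t(g,h)=\mathbb E\big[Kg(Z_0)\,Kh(Z_t)\,\lambda(Z_t)\,S_t\big].$$

**Lemma A.1.** *The law of the record determines $B_t(g,h)$ for $0\le t<\tau$. It also determines $\langle\varphi,\chi\rangle$, $\langle\varphi,V\chi\rangle$ and $\langle\varphi,D\chi\rangle$, where $\varphi=Kg$ and $\chi=Kh$.*

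*Proof.* Conditioning on the path gives, for Borel $I\subset(0,\tau)$,

$$\mathbb E\big[g(X_0)h(X_T);\,T\in I,\ T<T^\dagger\big]=\int_IB_t(g,h)\,dt .$$

The random variable inside $B_t$ has time derivative

$$\varphi(Z_0)\,S_t\big[\dot Z_t\cdot\nabla(\lambda\chi)(Z_t)-(\kappa\lambda\chi)(Z_t)\big].$$

Let $L=\sup_t|\dot Z_t|$. The derivative is bounded by $C(1+L)\,\omega(Z_0)^c\omega(L)^c$ for some $C,c$, and this bound is integrable. So $B_t$ is $C^1$ in $t$ and is determined at every $t\in[0,\tau)$. At $t=0$, conditioning on $Z_0$ and using (1) gives

$$B_0(g,h)=\langle\varphi,\chi\rangle,\qquad B_0'(g,h)=\langle\varphi,D\chi\rangle+\langle\varphi,V\chi\rangle .$$

The $C^1$ vector field $\rho\varphi\chi m$ is integrable, and so is its divergence $\rho(\chi D\varphi+\varphi D\chi)$. The divergence therefore integrates to zero, so $\langle D\varphi,\chi\rangle=-\langle\varphi,D\chi\rangle$. Hence $\langle\varphi,V\chi\rangle$ and $\langle\varphi,D\chi\rangle$ are the symmetric and antisymmetric parts of $B_0'$. ∎

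The flow $\Phi_s$ exists for all $s$ and is $C^2$, because $m$ is $C^2$ with linear growth. Define

$$J_s=\frac{(\rho\circ\Phi_s)\det\nabla\Phi_s}{\rho},\qquad G_s\varphi=J_s^{1/2}\,(\varphi\circ\Phi_s).$$

By change of variables, $(G_s)$ is a unitary group on $L^2(\nu)$. It is strongly continuous on compactly supported continuous functions, and hence on $L^2(\nu)$. Let $\bar D$ be its generator. Recall that a *core* of a closed operator is a subspace of its domain that is dense in the graph norm.

**Lemma A.2.** *The space $\mathcal K$ is a core for $M_v$ whenever $v$ is continuous and moderate. In particular, it is dense in $L^2(\nu)$. It is also a core for $\bar D$, and $\bar D=D$ on $\mathcal K$.*

*Proof.* Suppose that $u$ lies in the domain of $M_v$ and is orthogonal to $\mathcal K$ in the graph inner product. The signed measure $u(1+v^2)\nu$ is finite by Cauchy–Schwarz, and it annihilates $\mathcal K$. Assumption 2(b) gives $u=0$. Taking $v=0$ gives density.

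Liouville's formula gives $\partial_s\log J_s=2q\circ\Phi_s$. For any $C^1$ function $\varphi$, it follows that pointwise

$$G_s\varphi-\varphi=\int_0^sG_rD\varphi\,dr .$$

If $\varphi$ and $D\varphi$ lie in $L^2(\nu)$, this identity holds in $L^2(\nu)$, so $\bar D\varphi=D\varphi$. This applies to $\mathcal K$ and to $C_c^1$.

A dense subspace of a generator's domain that is invariant under the semigroup is a core (Engel and Nagel, 2000, Proposition II.1.7). Since $J_s$ is positive and $C^1$, the space $C_c^1$ is invariant. So it is a core for $\bar D$.

Now let $u$ in the domain of $\bar D$ be orthogonal to $\mathcal K$ in the graph inner product. The functional

$$\ell(\varphi)=\langle u,\varphi\rangle+\langle\bar Du,D\varphi\rangle=\int\varphi\,(u+q\bar Du)\,d\nu+\int\nabla\varphi\cdot m\,\bar Du\,d\nu$$

has the form required in Assumption 2(b), again by Cauchy–Schwarz. It vanishes on $\mathcal K$, and hence on the core $C_c^1$. Therefore $u=0$. ∎

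From now on, consider the two models of Theorem 1.

**Lemma A.3.** *There is a unitary $U:L^2(\nu)\to L^2(\tilde\nu)$ with $UKh=\tilde Kh$ for all $h\in\mathcal H$. It satisfies*

$$UM_VU^{-1}=M_{\tilde V},\qquad U\bar DU^{-1}=\bar{\tilde D},\qquad UG_sU^{-1}=\tilde G_s .$$

*Proof.* By Lemma A.1, the map $Kh\mapsto\tilde Kh$ preserves inner products, so it is well defined. Its domain and range are dense by Lemma A.2, so it extends to a unitary $U$. Note that $U1=1$.

For $\varphi,\chi\in\mathcal K$, Lemma A.1 gives

$$\langle U\varphi,U(V\chi)\rangle_{\tilde\nu}=\langle\varphi,V\chi\rangle_\nu=\langle U\varphi,\tilde V\,U\chi\rangle_{\tilde\nu}.$$

By density, $U(V\chi)=\tilde VU\chi$. In the same way, $UD\chi=\tilde DU\chi$. Since $U$ maps the core $\mathcal K$ onto the core $\tilde{\mathcal K}$, taking closures proves the first two identities. The third follows because a generator determines its group. ∎

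**Lemma A.4.** *The map $\theta$ is a $C^1$ diffeomorphism of $\mathbb R^k$ that carries $\tilde\nu$ to $\nu$. Moreover, $\tilde K(y,\cdot)=K(\theta(y),\cdot)$ for all $y$, and $U\varphi=\varphi\circ\theta$.*

*Proof.* Let $\mathcal F$ be the set of bounded Borel functions $f$ such that

$$U(f\varphi)=(Uf)(U\varphi)\quad\text{for all }\varphi\in L^2(\nu).$$

This is an algebra containing the constants. It is closed under bounded pointwise limits: if $f_n\to f$ boundedly, the left side converges in $L^2(\tilde\nu)$ and the right side in $L^1(\tilde\nu)$. It contains every $f$ for which $UM_fU^{-1}$ is a multiplication operator, because applying that operator to $1$ shows that the multiplier is $Uf$.

Let $\zeta:\mathbb R\to\mathbb R$ be bounded and Borel. Lemma A.3 and the functional calculus give $UM_{\zeta(V)}U^{-1}=M_{\zeta(\tilde V)}$. Since $G_sM_fG_{-s}=M_{f\circ\Phi_s}$, we get

$$UM_{\zeta(V\circ\Phi_s)}U^{-1}=M_{\zeta(\tilde V\circ\tilde\Phi_s)} .$$

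So $\zeta(V\circ\Phi_s)\in\mathcal F$ for all $\zeta$ and $s$.

The map $\Gamma=(V\circ\Phi_s)_{s\in\mathbb Q}$ is continuous. It is injective by Assumption 3 and continuity in $s$. Every compact set $E$ equals $\Gamma^{-1}(\Gamma(E))$, with $\Gamma(E)$ compact, so $\Gamma$ generates the Borel $\sigma$-algebra. By the monotone class theorem, $\mathcal F$ contains every bounded Borel function.

Put $\psi=Kh_*$ and $\tilde\psi=\tilde Kh_*$. For every polynomial $P$ we now have $UP(\psi)=P(\tilde\psi)$, and therefore

$$\int P(\psi)\,Kh\,d\nu=\int P(\tilde\psi)\,\tilde Kh\,d\tilde\nu .$$

Both $\psi$ and $\tilde\psi$ are bounded. Hence the image of $Kh\cdot\nu$ under $\psi$ equals the image of $\tilde Kh\cdot\tilde\nu$ under $\tilde\psi$.

Taking $h=1$ and comparing supports shows that the ranges of $\psi$ and $\tilde\psi$ have the same closure. The ranges are open and convex, so they coincide. Thus $\theta=\psi^{-1}\circ\tilde\psi$ is a diffeomorphism carrying $\tilde\nu$ to $\nu$.

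For general $h$, we obtain $\tilde Kh=Kh\circ\theta$ almost everywhere, and then everywhere by continuity. Since $\mathcal H$ determines probability measures, the kernels agree as claimed. Finally, $U\varphi=\varphi\circ\theta$ holds on the dense set $\mathcal K$, and hence on $L^2(\nu)$. ∎

Write $Y_t=\theta(\tilde Z_t)$. Define measures on $\mathbb R^k\times\mathbb R^k$ by

$$N_t(E)=\mathbb E[S_t;(Z_0,Z_t)\in E],\qquad \tilde N_t(E)=\mathbb E[\tilde S_t;(Y_0,Y_t)\in E].$$

**Lemma A.5.** *Theorem 1(a) holds, and $N_t=\tilde N_t$ for $t<\tau$.*

*Proof.* The baseline features give $\mathbb E\,Kh(Z_0)=\mathbb E\,Kh(Y_0)$ for all $h$. By Assumption 2(b), $Y_0$ has density $p$. Since $\theta$ also carries $\tilde\lambda\tilde p\,dy$ to $\lambda p\,dz$, we get $\tilde\lambda=\lambda\circ\theta$.

Applying Lemma A.3 to the function $1$ gives $\tilde V=V\circ\theta$ and $\tilde q=q\circ\theta$. Applying $UD=\tilde DU$ to the coordinates of $\psi$ then gives

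$$\nabla\tilde\psi\,\tilde m=(\nabla\psi\,m)\circ\theta .$$

By the chain rule and the invertibility of $\nabla\psi$, this means $\nabla\theta\,\tilde m=m\circ\theta$. It follows that $\tilde m\cdot\nabla\log\tilde\lambda=(m\cdot\nabla\log\lambda)\circ\theta$. Now (1) yields $\tilde\kappa=\kappa\circ\theta$, and so $\tilde\eta=\eta\circ\theta$.

Since $B_t=\tilde B_t$, the finite signed measure $\Sigma(dz,dz')=\lambda(z')(N_t-\tilde N_t)(dz,dz')$ annihilates every product $Kg(z)Kh(z')$. Fix $h$ and apply Assumption 2(b) in $z$. This gives $\int Kh(z')\,\Sigma(E,dz')=0$ for every Borel set $E$. A second application gives $\Sigma=0$. Since $\lambda>0$, we conclude that $N_t=\tilde N_t$.

Finally, for bounded continuous $f$,

$$\int f\Big(z,\frac{z'-z}{t}\Big)\,dN_t\ \longrightarrow\ \mathbb E f(Z_0,R)\qquad(t\downarrow0).$$

The same limit for $\tilde N_t$ is $\mathbb Ef(Y_0,\nabla\theta(\tilde Z_0)\tilde R)$, so the two laws agree. ∎

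The measure $N_t$ describes only patients who have neither returned nor dropped out. The last lemma undoes this selection.

**Lemma A.6.** *Theorem 1(b) and (c) hold.*

*Proof.* Since $\theta$ is increasing, $Y$ is ordered. Also, $\tilde S_t=\exp(-\int_0^t\kappa(Y_s)\,ds)$.

Condition on the initial value $z$. Write $\gamma_t(u)$ and $S_t(u)$ for the trajectory of rank $u$ and its survival factor. Use tildes for the corresponding objects of $Y$. Let $n_t$ be the image of $S_t(u)\,du$ under $\gamma_t$, and let $|n_t|$ be its mass.

By Lemma A.5, for almost every $z$ we have $n_t=\tilde n_t$ at all rational $t<\tau$. Weak continuity in $t$ extends this to all $t\le\tau$. Fix such a $z$, and let $Q_t$ be the quantile function of $n_t$ on $(0,|n_t|)$.

The function $y_t(u)=\int_0^uS_t(u')\,du'$ is an increasing homeomorphism from $(0,1)$ onto $(0,|n_t|)$. The function $\gamma_t\circ y_t^{-1}$ is nondecreasing and carries Lebesgue measure to $n_t$. Consequently,

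$$\gamma_t(u)=Q_t(y_t(u))\quad\text{for all but countably many }u. \tag{2}$$

Put $H_t(y)=\int_0^y\kappa(Q_t(v))\,dv$. This is nondecreasing in $y$ and is the same in both models. Using $\partial_tS_t=-\kappa(\gamma_t)S_t$, Tonelli's theorem and (2), we find

$$y_t(u)=u-\int_0^tH_s(y_s(u))\,ds .$$

The function $\tilde y_t(u)$ solves the same equation. For almost every $t$,

$$\partial_t(y_t-\tilde y_t)^2=-2(y_t-\tilde y_t)\big(H_t(y_t)-H_t(\tilde y_t)\big)\le0 .$$

Since $y_0=\tilde y_0$, we get $y_t=\tilde y_t$. By (2), for almost every $u$ the two trajectories agree at all rational times, and hence at all times. This proves (b).

For (c), part (b) shows that $t\mapsto\theta(\tilde Z_0+\tilde Rt)$ is almost surely affine on $[0,\tau]$. The set of $(y,r)$ for which $t\mapsto\theta(y+rt)$ is affine is closed, so it contains the support of $(\tilde Z_0,\tilde R)$. Every $y$ therefore lies in a nondegenerate interval on which $\theta'$ is constant. Thus $\theta'(\mathbb R)=\theta'(\mathbb Q)$ is countable. A continuous function on $\mathbb R$ with countable range is constant, so $\theta$ is affine. ∎

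## Appendix B. Proofs for Disparities and Examples

### B.1 Proof of Theorem 2

Take two models with the same record distributions. Theorem 1 gives an increasing affine map $\theta_a$ for each group. The mean and variance constraints force $\theta_{a_0}$ to be the identity, so $\tilde\lambda=\lambda$.

(a) The map $\theta_a=(K_ah_*)^{-1}\circ\tilde K_ah_*$ does not depend on $a$, so it is the identity in every group. Theorem 1 then gives equality of all components.

(b) Theorem 1(a) gives

$$\log\lambda\circ\theta_a-\log\lambda=\tilde\beta_a-\beta_a .$$

Suppose that $\theta_a$ has slope different from $1$. Evaluating at its fixed point shows that the right side is zero, so $\lambda\circ\theta_a=\lambda$. One of $\theta_a$ and $\theta_a^{-1}$ is a contraction. Iterating it and using continuity shows that $\lambda$ is constant, a contradiction.

Hence $\theta_a(y)=y-c_a$. The display now says that $c_a\in\mathcal P(\lambda)$ and $\tilde\beta_a=\beta_a-\Delta(c_a)$, so the models differ by shifts. Conversely, a shift preserves the assumptions. It leaves both hazards and the feature distribution unchanged along every path, so it preserves the record.

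If $0\ne c\in\mathcal P(\lambda)$, then $\log\lambda(z)-z\Delta(c)/c$ has period $c$. Conversely, if $\log\lambda$ is a linear function plus a function of period $c$, then $c\in\mathcal P(\lambda)$. A nonzero shift changes the mean of $Z_0$, which completes the proof. ∎

### B.2 Proof of Corollary 3

Assumption 1 holds with $\omega(z)=e^{|z|}$ and $m=\mu_R^{(a)}$. Assumption 2 holds by Proposition 6(a). If $\mu_R^{(a)}\ne0$, Assumption 3 holds by the first observability example in §5. Otherwise $\beta_Z\ne0$, and $V=-e^{\beta_a}\lambda$ is injective.

Theorem 2(a) identifies $K$, $\lambda$, each $\beta_a$ and each law of $(Z_0,R)$. These determine all the parameters.

For group-specific measurement, apply Theorem 2(b) with $\mathcal P(\lambda)=\mathbb R$ and $\Delta(c)=\beta_Zc$. A shift by $c$ stays within the parametric family. It replaces $(\mu_{Z_0}^{(a)},\,b^{(a)},\,\beta_a)$ by $(\mu_{Z_0}^{(a)}+c,\ b^{(a)}-cF^{(a)},\ \beta_a-\beta_Zc)$ and changes nothing else. ∎

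### B.3 Proof of Proposition 6

(a) The $i$th coordinate of $Kh_*$ is $A_i(f_i(z))$, where $A_i(x)=\mathbb E\arctan(x+\epsilon_i)$ is $C^1$ with positive derivative. So $Kh_*$ is a diffeomorphism onto a product of open intervals.

Let $\ell$ be as in Assumption 2(b) and vanish on $\mathcal K$. Take $h$ to be the real and imaginary parts of $e^{i\xi\cdot x}$ in the first $k$ coordinates. This gives $\ell(e^{i\xi\cdot f})=0$ for a dense set of $\xi$, and then for all $\xi$ by continuity.

Fourier inversion and Fubini's theorem give $\ell(u\circ f)=0$ for $u\in C_c^\infty(\mathbb R^k)$. Mollification extends this to $u\in C_c^1(\mathbb R^k)$. Every $\varphi\in C_c^1$ equals $u\circ f$, with $u=\varphi\circ f^{-1}$ extended by zero.

(b) For $N$ Poisson with mean $f(z)$, we have

$$(Kh_*)'(z)=f'(z)\,\mathbb E[\arctan(N+1)-\arctan N]>0 .$$

The test functions used in (a) give $\ell(e^{-sf})=0$ for $s=1-e^{i\xi}$. The function $s\mapsto\ell(e^{-sf})$ is analytic on $\operatorname{Re}s>0$ and continuous up to the boundary. It vanishes on an arc inside this half-plane, so it vanishes on the imaginary axis. We conclude as in (a). ∎

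## Appendix C. Proofs on the Size of the Record

### C.1 Proof of Theorem 4

**(a)** Use the Gaussian model of Corollary 3 with $d=1$, $Z_0\sim\mathcal N(0,1)$, $\beta_Z=0$ and $\mu_R\ne0$. Then $T$ is independent of $X_0\sim\mathcal N(b,F^2+\Psi)$. Changing $\Psi$ while fixing $F^2+\Psi$ preserves their joint law. It changes the variance of $K(z,\cdot)$, which no relabeling can do.

**(b)** Let $j(z)=1/(2\pi\cosh(z/2))$. This is a symmetric density with $|(\log j)'|\le\frac12$. For each $\sigma\in\{1,-1\}$, define

$$p(z)=\tfrac23j(z)+\tfrac13j(z-\sigma),\qquad \alpha(z)=\frac{j(z-\sigma)}{3p(z)},\qquad K(z,\cdot)=(1-\alpha(z))\delta_z+\alpha(z)\delta_{z-\sigma}.$$

Set $\lambda=p$ and $\eta=1-p$. Let $Z_t=Z_0+Rt$, with $R\sim\mathcal N(1,1)$ independent of $Z_0$. Then $\kappa=1$, $V=-1$, and

$$p\,Kh=\tfrac23\,jh+\tfrac13\,(jh)(\cdot-\sigma). \tag{3}$$

*The assumptions hold.* We have $|(\log p)'|\le\frac12$ and $|\alpha'|\le\alpha(1-\alpha)\le\frac14$. So Assumption 1 holds with $\omega(z)=1+|z|$.

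Take $h_*=\arctan$. On the unit interval between $z$ and $z-\sigma$, we have $\max h_*'\le e\min h_*'$, because $|(\log h_*')'|\le1$. Hence

$$(Kh_*)'(z)\ge\min h_*'-\tfrac14\max h_*'>0,$$

which gives Assumption 2(a).

For Assumption 2(b), suppose that $\ell$ vanishes on $\mathcal K$, and put $\Lambda(u)=\ell(u/p)$ for $u\in C_c^1$. Taking $h=3u/j$ in (3) gives $\Lambda(u(\cdot-\sigma))=-2\Lambda(u)$. Both $1/p$ and its derivative are $O(e^{|z|/2})$, so

$$2^n|\Lambda(u)|=|\Lambda(u(\cdot-n\sigma))|\le C_u\,e^{n/2}\qquad(n\geq1).$$

Since $e^{1/2}<2$, we get $\Lambda=0$. Thus $\ell(\varphi)=\Lambda(p\varphi)=0$ for all $\varphi\in C_c^1$.

*The records agree.* By (3), $X_0$ has density $j$ for both signs. Let $r(x)=\int(jg)(z)\,(jh)(z+x)\,dz$. Then

$$B_t(g,h)=e^{-t}\,\mathbb E\!\int(pKg)(z)\,(pKh)(z+Rt)\,dz=e^{-t}\,\mathbb E\big[\tfrac59r(Rt)+\tfrac29r(Rt+1)+\tfrac29r(Rt-1)\big].$$

This does not depend on $\sigma$. The law of $X_0$ and the functions $B_t$ determine the law of the record.

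*The models differ.* If Theorem 1(a) held, comparing conditional mean rates would give $\theta'=1$, so the two laws of $Z_0$ would be translates. Their third central moments are $2/27$ and $-2/27$, so they are not.

**(c)** Let $f,g,h\in\mathcal H$ be test functions for the three measurements. Weighted by these, the density of follow-ups at times $0<t_1<t_2<\tau$ is the continuous function

$$\mathbb E\big[Kf(Z_0)\,Kg(Z_{t_1})\,Kh(Z_{t_2})\,\lambda(Z_{t_1})\lambda(Z_{t_2})\,S_{t_2}\big].$$

As $t_2\downarrow0$, it tends to $\langle Kf,(\lambda Kh)Kg\rangle$. Lemmas A.1–A.3 do not use Assumption 3. Since $\lambda Kh$ is continuous and moderate, the proof of Lemma A.3 also gives

$$UM_{\lambda Kh}U^{-1}=M_{\tilde\lambda\tilde Kh}.$$

So bounded Borel functions of $\lambda$, and of each coordinate of $\lambda Kh_*$, belong to the algebra $\mathcal F$ of Lemma A.4. The map $(\lambda,\lambda Kh_*)$ is continuous and injective, so it can replace $\Gamma$ there. The rest of Appendix A is unchanged. ∎

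### C.2 Proof of Proposition 5

Let $n$ be the density of $R$, and let $\bar\kappa(z,z')\ge0$ be the average of $\kappa$ over the segment from $z$ to $z'$. Substituting $z'=z+Rt$ gives

$$B_t(g,h)=\iint p(z)\,Kg(z)\,(\lambda Kh)(z')\,e^{-t\bar\kappa(z,z')}\,\frac1t\,n\Big(\frac{z'-z}{t}\Big)\,dz'\,dz .$$

For complex $t$ in a compact subset of the sector $|\arg t|<\pi/4$, we have

$$|e^{-t\bar\kappa}|\le1,\qquad \big|t^{-1}n\big((z'-z)/t\big)\big|\le Ce^{-c(z'-z)^2}$$

for some $C,c>0$. Since $\lambda$ is moderate, these bounds give an integrable majorant. So $B_t$ extends analytically to the sector, and its values on $I$ determine its values on $(0,\tau)$. Together with the law of $X_0$, these determine the law of the record. ∎
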